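# A Darboux Theorem for Continuous Tangentially Convex Functions and the Size of Its Exceptional Set

Claude

*Autonomous unpublished manuscript*

**Abstract** For a continuous tangentially convex function on a connected open subset of $\mathbb R^n$, the graph of the tangential subdifferential is shown to become connected when the fibres over an explicit exceptional set are removed. This set is empty if $n\le2$ or the function is locally Lipschitz. For $n\ge 3$ it is Lebesgue null and meets every $(n-2)$-dimensional $C^1$ submanifold in a null subset of that submanifold. Nevertheless, for $n\ge3$ it can have Hausdorff dimension $n$ and contain affine subspaces of dimension $n-3$, even for a Gâteaux differentiable function. As an application, a continuous tangentially convex function whose tangential subdifferential has closed graph is locally Lipschitz.

**Keywords** Darboux property · Tangential convexity · Gâteaux derivative · Limiting subdifferential · Pure unrectifiability · Hausdorff dimension

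**Mathematics Subject Classification (2010)** 26B05 · 49J52 · 28A78

## 1 Introduction

Tangentially convex functions, which go back to Pshenichnyi [8], include convex and Gâteaux differentiable functions. Martínez-Legaz [6] proved an equality type mean value theorem for them, assuming continuity but no Lipschitz condition. That theorem has a consequence of Darboux type. On an open convex set $U$, the difference quotients of $f$ in a direction $d$ fill an interval. By the mean value theorem this interval is contained in $\langle\partial_Tf(U),d\rangle$, which in turn lies in its closure. Hence every one-dimensional projection of the range of $\partial_Tf$ is connected.

The range itself is a more delicate matter. Malý [5] proved that gradients of Fréchet differentiable functions map convex bodies onto connected sets, and Holický, Weil and Zajíček [4] gave a simple proof that the graph is connected. Mátrai [7] proved weak\* connectedness of the graph for Lipschitz Gâteaux differentiable functions on separable Banach spaces. Without the Lipschitz condition there are counterexamples, in infinite dimensions [3] and already for a continuous Gâteaux differentiable function on $\mathbb R^3$ [2]. In two variables the graph of the derivative of such a function is connected; to my recollection, this is a result of D. Preiss reported in [2].

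This paper asks **at how many points the Darboux property can fail**. Theorem 7 shows that, for a continuous tangentially convex function on a connected open set, a single component of the graph contains the fibres over almost all points. For $n\geq 2$ this remains true on each $C^1$ submanifold of codimension two. In the plane such submanifolds are points, which explains why counterexamples begin in dimension three. For open domains in $\mathbb R^n$, the theorem contains the positive results quoted above. Theorem 12 shows that, for $n\ge3$, codimension two cannot be replaced with codimension three, and that the points left out can form a set of full Hausdorff dimension.

The combination of Baire's theorem with a touching ball is familiar from Darboux theorems for gradients [4, 5]. Cones of uniform directions and porosity arguments were used by Zajíček [13] to show that everywhere Gâteaux differentiable functions on $\mathbb R^n$ are Fréchet differentiable almost everywhere. Lemma 11 uses a halving strategy familiar from Schmidt's games [11]. I have not seen the full text of [2]. Lemma 9 alone yields a disconnected range and may overlap with the construction there; no novelty is claimed for the existence of such a range.

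Section 2 fixes the notation. Section 3 proves the Darboux theorem, Section 4 constructs the large exceptional set, and Section 5 derives two Lipschitz criteria.

## 2 Preliminaries

Throughout, $U\subseteq\mathbb R^n$ is nonempty, open and connected, $B(x;r)$ is a closed Euclidean ball, and
$$q_t(x,d):=\frac{f(x+td)-f(x)}t .$$

**Definition 1** A function $f:U\to\mathbb R$ is *tangentially convex* if, for each $x\in U$, the limit $f'(x,d):=\lim_{t\downarrow0}q_t(x,d)$ exists, is finite, and is convex in $d$. Its *tangential subdifferential* $\partial_Tf(x)$ is the nonempty compact convex set with support function $f'(x,\cdot)$.

In Sections 2, 3 and 5, $f$ is always continuous and tangentially convex on $U$.

The Fréchet subdifferential $\hat\partial f(x)$ consists of the vectors $x^*$ with $f(x+d)\ge f(x)+\langle x^*,d\rangle-o(|d|)$. It is contained in $\partial_Tf(x)$ and is nonempty for a dense set of points $x$. The limiting subdifferential $\partial_Lf(x)$ consists of the limits of vectors $x_k^*\in\hat\partial f(x_k)$ with $x_k\to x$. The following standard facts will be used.

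* **(F1)** If $\psi$ is finite and convex and $f+\psi$ has a local minimum at $y$, then $0\in\partial_Lf(y)+\partial\psi(y)$ [10, Chapter 10].
* **(F2)** If $U$ is convex and all Fréchet subgradients of $f$ have norm at most $N$, then $f$ is $N$-Lipschitz [1, Chapter 1, Theorem 7.3].
* **(F3)** A finite convex function on $\mathbb R^n$ is differentiable on a residual set. Pointwise convergence of such functions on a dense set implies locally uniform convergence [9, Sections 10 and 25].

**Definition 2** The *exceptional set* of $f$ is
$$E(f):=\{x\in U:\partial_Tf(x)\cap\partial_Lf(x)=\emptyset\}.$$

Let $O$ be an open ball with rational centre and radius, $\eta>0$ rational, and $k\in\mathbb N$. Denote by $A(O,\eta,k)$ the set of points $x\in U$ such that $\operatorname{dist}(x,\mathbb R^n\setminus U)\ge\frac2k\sup_{v\in O}|v|$ and
$$|q_t(x,v)-q_s(x,v)|\le\eta\qquad\text{for all }v\in O,\ 0<s,t\le 1/k. \tag{1}$$
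These countably many sets, called *uniformity sets*, are closed in $U$.

**Lemma 3** *Given $x\in U$ and a rational $\eta>0$, every nonempty open subset of $\mathbb R^n$ contains a ball $O$ such that $x\in A(O,\eta,k)$ for some $k$.*

*Proof* Take a closed ball inside the given set. For large $k$, the vectors $v$ in this ball that satisfy the inequality in (1) for all $0<s,t\le1/k$ form a closed set. These sets cover the ball, so one of them has interior points. □

## 3 A Darboux Theorem

This section proves the main positive result. The uniformity sets are used twice, first with category and then with measure.

**Lemma 4** *Let $F\neq\emptyset$ be closed in $U$. There are $z\in F$ and a residual set $G\subseteq\mathbb R^n$ such that, with $p:=f'(z,\cdot)$, the following hold.*

(a) *For $v\in G$, one has $q_t(x,w)\to p(v)$ as $x\to z$ in $F$, $t\downarrow0$ and $w\to v$.*

(b) *For each $\eta>0$, all $x,x'\in F$ near $z$ and all $d\in\mathbb R^n$ satisfy*
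$$|f'(x,d)-p(d)|\le\eta|d|,\qquad f(x')-f(x)\le p(x'-x)+\eta|x'-x|.$$

*Proof* By Baire's theorem, there is $z\in F$ such that every uniformity set containing $z$ contains a neighbourhood of $z$ in $F$. For rational $\eta>0$, take the union of the balls $O$ with $z\in A(O,\eta,k)$ for some $k$. It is dense by Lemma 3. Let $G$ be the intersection of these unions.

If $v\in O$ and $z\in A(O,\eta,k)$, then $q_t(x,w)$ is eventually within $\eta$ of $q_{1/k}(x,w)$. The latter tends to $q_{1/k}(z,v)$, which is within $\eta$ of $p(v)$. This proves (a), and the first inequality in (b) follows from (F3).

For the second one, let $x_j,x_j'\to z$ in $F$, with $x_j'-x_j=t_jh_j$, $t_j>0$, $|h_j|=1$ and $h_j\to h$. Choose $v\in G\cap(G-h)$. Then
$$\frac{f(x_j')-f(x_j)}{t_j}=q_{t_j}(x_j,h_j+v)-q_{t_j}(x_j',v)\longrightarrow p(h+v)-p(v)\le p(h).$$
Compactness of the unit sphere finishes the proof. □

**Proposition 5** *The set $\Gamma:=\{(x,x^*):x\in U\setminus E(f),\ x^*\in\partial_Tf(x)\}$ is connected.*

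*Proof* Suppose that $\Gamma$ is the disjoint union of nonempty relatively closed sets $\Gamma_1,\Gamma_2$. Each fibre is convex, so it lies in one of them. Let $P_i$ be the set of points $x$ with $\hat\partial f(x)\ne\emptyset$ whose fibre lies in $\Gamma_i$, and let $C_i$ be its closure in $U$.

Since $\Gamma_i$ is nonempty and relatively open, Definition 2 gives $C_i\neq\emptyset$. Also $C_1\cup C_2=U$, so $F:=C_1\cap C_2$ is nonempty. Take $z,G,p$ from Lemma 4, and put $K:=\partial_Tf(z)$.

It suffices to show that, for each $i$, some point of $\{z\}\times K$ is a limit of pairs $(y,y^*)$ with $y\in P_i$ and $y^*\in\hat\partial f(y)$. Indeed, then $z\notin E(f)$ and its fibre meets both $\Gamma_1$ and $\Gamma_2$, which is impossible.

Assume that this fails for $i=2$. There are then $\varepsilon>0$ and an open ball $V$ centred at $z$, with closure in $U$, such that
$$\operatorname{dist}(y^*,K)>3\varepsilon\qquad\text{for }y\in P_2\cap V,\ y^*\in\hat\partial f(y). \tag{2}$$
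Choose a finite set $S\subseteq G$ such that every unit vector $\nu$ satisfies $\langle v,\nu\rangle\le-2$ for some $v\in S$. Put $M:=\max_{v\in S}|v|$ and $\eta:=\varepsilon/(M+2)$. Shrink $V$ so that Lemma 4(b) holds on $F\cap V$ and, for some $t_0>0$,
$$|q_t(x,v)-p(v)|\le\eta\qquad\text{for }x\in F\cap V,\ v\in S,\ 0<t\le t_0. \tag{3}$$
By (2) and Lemma 4(b), $P_2$ misses $F\cap V$. Hence the open set $W:=V\setminus C_1$ satisfies
$$\overline W\cap V=C_2\cap V,\qquad (\overline W\setminus W)\cap V=F\cap V.$$
Moreover, (2) applies to all Fréchet subgradients at points of $W$.

*Step 1.* There is $x_0\in F\cap V$ such that
$$f(y)\ge f(x_0)-p(x_0-y)-\varepsilon|y-x_0|\qquad\text{for all }y\in\overline W\text{ near }x_0. \tag{4}$$

Let $V'$ be the ball concentric with $V$ of half its radius. If $V'\subseteq C_2$, take $x_0\in P_1\cap V'$. Then $x_0\in F$, so $f$ has at $x_0$ a Fréchet subgradient within $\eta$ of $K$. This gives (4).

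Otherwise, take $c\in V'\setminus C_2$ and a point $x_0\in C_2$ nearest to $c$. The open ball with centre $c$ and radius $|c-x_0|$ lies in $C_1$, so $x_0\in F\cap V$. Choose $v\in S$ with $\langle v,c-x_0\rangle\le-2|c-x_0|$.

Let $y\in\overline W$, with $t:=|y-x_0|>0$ small. Then $y-tv$ belongs to that open ball. The segment from $y\in C_2$ to $y-tv\in C_1$ meets $F$ at some $x'=y-sv$ with $0\le s\le t$. By (3) and Lemma 4(b),
$$f(y)-f(x')\ge sp(v)-\eta t,\qquad f(x_0)-f(x')\le p(x_0-y)+sp(v)+(M+1)\eta t.$$
Subtraction gives (4).

*Step 2.* Let $\sigma:=p+2\varepsilon|\cdot|$, the support function of $K+B(0;2\varepsilon)$. Take $B(x_0;r)\subseteq V$ so small that (4) applies in it. For $y\in\overline W$ on its boundary,
$$f(y)+\sigma(x_0-y)\ge f(x_0)+\varepsilon r.$$
Hence, for $a\in W$ close enough to $x_0$, the function $\Phi(y):=f(y)+\sigma(a-y)$ attains its minimum over $\overline W\cap B(x_0;r)$ at some $y$ with $|y-x_0|<r$.

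If $y\in W$, then (F1) gives an element of $\partial_Lf(y)$ within $2\varepsilon$ of $K$, contrary to (2). Thus $y\in F$. Let $y'$ be the point of $F\cap[a,y]$ nearest to $a$. Then $y'\neq a$ and $[a,y')\subseteq W$. By Lemma 4(b),
$$\Phi(y')\le f(y)+\sigma(y'-y)+\sigma(a-y')=\Phi(y),$$
so $y'$ is a minimizer too. But the derivative of $\Phi$ at $y'$ in the feasible direction $d:=a-y'$ is
$$f'(y',d)-\sigma(d)\le(\eta-2\varepsilon)|d|<0,$$
a contradiction. □

The next lemma bounds $E(f)$. Codimension two enters because the directions parallel to a subspace of that codimension, together with one more direction, sweep out a wall that can confine a minimizer.

**Lemma 6** *Let $n\ge2$, $x\in U$, and let $T$ be a subspace of dimension $n-2$. Assume that $\operatorname{dist}(x+t\tau,A)=o(t)$ as $t\downarrow0$, for every $\tau\in T$ and every uniformity set $A$ containing $x$. Then every extreme point of $\partial_Tf(x)$ belongs to $\partial_Lf(x)$.*

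*Proof* Put $p:=f'(x,\cdot)$ and
$$u(d):=\liminf_{t\downarrow0,\ d'\to d}q_t(x,d').$$
First, if $x\in A:=A(O,\eta,k)$, then $u\ge p-2\eta$ on $T+O$. To see this, let $d=\tau+v$ with $\tau\in T$ and $v\in O$, and let $t_j\downarrow0$, $d_j\to d$. Choose $x_j\in A$ with $x_j=x+t_j\tau+o(t_j)$. Then
$$x+t_jd_j=x_j+t_jv_j,\qquad x+t_jd=x_j+t_jv_j',$$
where $v_j,v'_j\to v$. By (1) at $x_j$,
$$|q_{t_j}(x,d_j)-q_{t_j}(x,d)|\le2\eta+|q_{1/k}(x_j,v_j)-q_{1/k}(x_j,v_j')|=2\eta+o(1),$$
which proves the assertion.

Let $\pi$ be the orthogonal projection onto $T^\perp$. Apply Lemma 3 within $\{|\pi v|>1\}$ and use positive homogeneity. For each $\eta>0$, this gives a dense open cone $G_\eta$, disjoint from $T$, with $G_\eta+T=G_\eta$ and
$$u(d)\ge p(d)-\eta|\pi d|\qquad\text{for }d\in G_\eta.$$

Let $v\in\bigcap_mG_{1/m}$ be a point of differentiability of $p$. We claim that $\nabla p(v)\in\partial_Lf(x)$. After rescaling $v$ and subtracting a linear function from $f$, we may assume that $|\pi v|=1$, $\nabla p(v)=0$, $p\geq0$ and $p(v)=0$. Take a unit vector $e$ orthogonal to $T$ and $v$, and use the coordinates $d=\tau+sv+ye$, with $\tau\in T$.

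Fix $\varepsilon=1/m$. Choose $\delta\in(0,1/4)$ with $v+ye\in G_\varepsilon$ for $|y|\le2\delta$. Then choose $y_-\in(-2\delta,-\delta)$ and $y_+\in(\delta,2\delta)$ with $v+y_\pm e\in G_{\varepsilon\delta}$. Set
$$R:=\{|\tau|\le\tfrac12,\ |s-1|\le\tfrac12,\ sy_-\le y\le sy_+\},\qquad
\varphi:=12\varepsilon\Big(|\tau|^2+(s-1)^2+\frac{y^2}\delta\Big).$$
On $R$ one has $|\pi d|\le2$, so $u\ge-2\varepsilon$. On the walls $y=sy_\pm$ one has $u\ge-2\varepsilon\delta$ and $\varphi\ge3\varepsilon\delta$. On the other faces, $\varphi\ge3\varepsilon$. Thus $u+\varphi\ge\varepsilon\delta$ on the compact set $\partial R$, whereas $q_t(x,v)+\varphi(v)\to0$.

For small $t$, the minimum of $q_t(x,\cdot)+\varphi$ over $R$ is therefore attained at an interior point $d_t$, and
$$-\nabla\varphi(d_t)\in\hat\partial f(x+td_t).$$
Since $|y|\le3\delta$ on $R$, this vector has norm at most $C\varepsilon$, where $C$ depends only on $v$ and $T$. The claim follows.

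The admissible vectors $v$ are dense, by (F3). Hence the compact set $\partial_Tf(x)\cap\partial_Lf(x)$ has support function $p$, and so it contains the extreme points of $\partial_Tf(x)$. □

**Theorem 7** *Let $f$ be continuous and tangentially convex on the connected open set $U\subseteq\mathbb R^n$. One connected component of the graph of $\partial_Tf$ contains the fibres over all points of $U\setminus E(f)$. Moreover:*

(i) *$E(f)$ is Lebesgue null, and it is empty if $n\le2$.*

(ii) *If $n\ge3$, then $\mathcal H^{n-2}(E(f)\cap M)=0$ for every $C^1$ submanifold $M$ of dimension $n-2$. That is, $E(f)$ is purely $(n-2)$-unrectifiable.*

(iii) *$E(f)$ contains no point at which $f$ is Fréchet differentiable or near which $f$ is Lipschitz.*

*In particular, the graph and the range of $\partial_Tf$ are connected if $n\le2$ or $f$ is locally Lipschitz.*

*Proof* The first assertion follows from Proposition 5. At the points described in (iii), and at all points if $n=1$, one has $\hat\partial f(x)=\partial_Tf(x)$, so $x\notin E(f)$. If $n=2$, Lemma 6 applies at every point, with $T=\{0\}$.

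Let $n\ge3$. By the density theorem, $\mathcal H^{n-2}$-almost every $x\in M\cap U$ is a density point, relative to $M$, of each of the countably many uniformity sets containing it. At such a point Lemma 6 applies, with $T$ the tangent space of $M$. This proves (ii). The same argument with Lebesgue density points and an arbitrary $T$ completes (i). □

The component in Theorem 7 will be called the *main component*.

## 4 The Size of the Exceptional Set

This section constructs a function for which many fibres lie outside the main component. The first two lemmas show how to flatten a conical point along every ray without creating small gradients nearby.

**Lemma 8** *Let $I=[-a,a]$ and $J$ be nondegenerate compact intervals, and let $\varepsilon>0$. There are a smooth function $u$ on $I\times J$, a compact interval $I'\subseteq I$, and disjoint compact intervals $J_1,\dots,J_m\subseteq J$ of length at most $\varepsilon$, with midpoints $y_i$, such that:*

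(i) *$u=x$ near the boundary of $I\times J$, and $u=\pm(y-y_i)$ on $I'\times J_i$;*

(ii) *$I\setminus I'$ and $J\setminus\bigcup_i J_i$ have total length at most $\varepsilon$;*

(iii) *$|\nabla((1-\lambda)x+\lambda u)|\ge1/6$ for all $\lambda\in[0,1]$.*

*Proof* Take intervals $I'\Subset I''\Subset I$ centred at $0$, with $I\setminus I'$ of length at most $\varepsilon/2$. Choose smooth functions as follows.

* $C$ is odd and nondecreasing, with $C=0$ on $I'$, $C(x)=x$ off $I''$, and $|C(x)|\le|x|$.
* $A(x)=(a+x)/2$ on $I''$, $A(x)=x$ near $\pm a$, and $A'\ge1/3$. Put $B(x):=-A(-x)$, so that $B\le C\le A$ on $I''$.
* $D=1$ on $I''$ and $D=0$ near $\pm a$. Fix $\kappa>0$ with $\kappa|D'|\le1/12$.
* $\chi$ is nondecreasing, with $\chi=0$ on $(-\infty,1/3]$ and $\chi=1$ on $[2/3,\infty)$.

For $|\tau|\le1$, define
$$H(x,\tau):=C+\chi(\tau)(A-C)+\chi(-\tau)(B-C)+\kappa\tau D.$$
Then $H_x\ge1/4$ if $x\notin I''$ or $|\tau|\ge2/3$. For $x\in I''$, one has $H_x\ge0$ and $H_\tau\ge\kappa$.

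Choose an even number of disjoint intervals $J_i$ in the interior of $J$, listed from left to right, of length at most $\min\{\varepsilon,2\kappa/3\}$ and satisfying (ii). There is a smooth $\phi:J\to[-1,1]$ that equals $1$ near the endpoints, equals $(-1)^i(y-y_i)/\kappa$ on $J_i$, and satisfies $|\phi'|\ge1/\kappa$ wherever $|\phi|\le2/3$. It is obtained by turning steeply in the gaps.

Let $\rho:J\to[0,1]$ be smooth, zero near the endpoints, and equal to $1$ near the closure of $\{\phi\ne1\}$. Put
$$u:=x+\rho(y)\big(H(x,\phi(y))-x\big).$$
Then (i) holds and $u_x+|u_y|\ge1/4$ everywhere. This inequality passes to $(1-\lambda)x+\lambda u$ and implies (iii). □

**Lemma 9** *There is an absolute constant $c>0$ with the following property. Let $g$ be a smooth function on $S^2$ that takes both signs and satisfies $|g|+|\nabla g|\ge1/2$. Then there is $f_0:\mathbb R^3\to\mathbb R$, smooth with $|\nabla f_0|\ge c$ off the origin, such that*
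$$f_0(r\omega)=rg(\omega)\ \ (r\ge1,\ \omega\in S^2),\qquad f_0(x)=O(|x|),\qquad f_0'(0,\cdot)=0.$$

*Proof* It suffices to find a uniformly bounded smooth family $(g_s)_{s\ge0}$ with $g_0=g$, such that $g_s\to0$ pointwise and
$$|g_s|+|\nabla g_s|\ge c_0 \tag{5}$$
for an absolute $c_0>0$. Indeed, take a smooth $s(r)$, zero for $r\ge1$, that tends to infinity as $r\downarrow0$ so slowly that $r|s'(r)|\max|\partial_sg_{s(r)}|\le c_0/2$. Then $f_0(r\omega):=rg_{s(r)}(\omega)$, with $f_0(0):=0$, has the required properties with $c=c_0/4$.

The family is obtained by concatenating paths, made stationary near their endpoints. Let $(x,y)\in[-1,1]^2$ denote the point with latitude $\pi x/2$ and longitude $\pi y$. Gradients in these coordinates are at most $\pi$ times as long as spherical gradients, so (5) may be checked in them.

*Step 1: a normal form.* The zero set of $g$ is a nonempty finite union of regular circles. Straightening a collar of one of them gives an orientation preserving diffeomorphism $\Theta$ of $S^2$ and $\delta>0$ such that $g\circ\Theta=\delta x$ for $|x|\le3/4$, and $g\circ\Theta\ne0$ at the poles. By [12], there is a smooth isotopy $\Theta_\lambda$ from the identity to $\Theta$.

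Let $\psi$ be smooth, odd and nondecreasing, with $\psi(t)=t$ on $[0,1/4]$ and $\psi=1$ on $[1/2,\infty)$. Fix a large $M\ge1/\delta$. Let $G_0$ equal $\psi(x)$ for $|x|\le3/4$, and $\psi(Mg\circ\Theta)$ elsewhere. Pass linearly from $g$ to $\psi(Mg)$, then along $\psi(Mg\circ\Theta_\lambda)$, and finally linearly to $G_0$.

The middle path satisfies (5) for large $M$, since $0$ is a regular value of each $g\circ\Theta_\lambda$. Along the linear paths the left side of (5) is affine in the parameter, because the endpoint functions have equal signs and equally directed gradients. For large $M$, the function $G_0$ is also constant near each pole and satisfies $|G_0|+|\nabla G_0|\ge1/4$ in coordinates.

*Step 2: iteration.* Let $\mathcal R_0$ consist of the square $[-1/4,1/4]^2$, where $G_0=x$, and put $Z_0:=\{1/4\le|t|\le1\}$.

Suppose that $\mathcal R_k$ is a finite family of disjoint rectangles, on each of which $|G_k|\le2^{-k}$ and $G_k$ is $\pm(x-x_R)$ or $\pm(y-y_R)$, where $(x_R,y_R)$ is the centre. Apply Lemma 8 in each rectangle to obtain $G_{k+1}$ and $\mathcal R_{k+1}$. For small $\varepsilon$, the closures of the discarded intervals form a set $Z_{k+1}\subseteq[-1,1]$ of length at most $2^{-k-4}$.

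Interpolating linearly gives a smooth family $G_s$ with $|G_s|+|\nabla G_s|\ge1/6$ in coordinates. For $s\ge k$ and $R\in\mathcal R_k$, the function $G_s$ agrees with $G_k$ on $\partial R$ and has no critical point in $R$. Its extrema over $R$ are thus attained on $\partial R$, and
$$|G_s(x,y)|\le2^{-k}\qquad\text{if }s\ge k\text{ and }x,y\notin Z_0\cup\dots\cup Z_k. \tag{6}$$

*Step 3: compression.* Choose a relatively open $N\subseteq[-1,1]$ that contains all $Z_k$ and whose complement has measure at least $1/4$. Let $\mu\ge0$ be smooth, positive exactly on $N$, and equal to $1$ near $\pm1$. Let $\beta_s$ be the increasing diffeomorphism of $[-1,1]$ with derivative proportional to $e^{-s\mu}$. Then $\beta_s'\le8$, and $\beta_s$ converges uniformly to a map $\beta_\infty$ that takes finitely many values on each $Z_k$.

The functions $\widetilde G_s:=G_s\circ(\beta_s\times\beta_s)^{-1}$ are smooth on $S^2$, start at $G_0$, and satisfy (5). Put $\eta(s):=\pi\|\beta_s-\beta_\infty\|_\infty$. Parallels and meridians lie in planes. Hence, by (6), for each $k$ there is a finite union $\Pi_k$ of affine planes such that
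$$|\widetilde G_s(\omega)|\le2^{-k}\qquad\text{if }s\ge k\text{ and }\operatorname{dist}(\omega,\Pi_k)>\eta(s).$$

*Step 4: rotation.* Let $\Xi(\theta):=R_3(\theta)R_1(\sqrt2\theta)R_3(\sqrt3\theta)$, where $R_i$ denotes rotation about the $i$th axis. By Kronecker's theorem and Euler angles, this analytic curve is dense in $SO(3)$. So, for $\omega\in S^2$, the curve $\Xi(\theta)\omega$ lies in no plane. By analyticity, there is $\nu=\nu(\omega,k)$ with
$$\operatorname{dist}(\Xi(\theta)\omega,\Pi_k)\ge\theta^\nu\qquad\text{for small }\theta>0.$$
Choose a smooth $\theta(s)$ with $\theta(0)=0$ that tends to $0^+$ so slowly that $\eta(s)=o(\theta(s)^\nu)$ for every $\nu$. Then $\widetilde G_s\circ\Xi(\theta(s))$ satisfies (5) and tends to $0$ pointwise. Appending this family to the paths of Step 1 finishes the proof. □

The next proposition reduces the problem to finding a majorant that can be climbed at a definite rate from every point where it is positive.

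**Proposition 10** *Let $F\subseteq\mathbb R^3$ be compact and nonempty. Let $h:\mathbb R^3\to[0,\infty)$ be continuous, vanish exactly on $F$, and satisfy $h'(x,\cdot)=0$ for $x\in F$ and*
$$\limsup_{y\to x}\frac{h(y)-h(x)}{|y-x|}\ge\frac12\qquad\text{for }x\notin F. \tag{7}$$
*Then there are a continuous Gâteaux differentiable $f:\mathbb R^3\to\mathbb R$ and a closed discrete subset $\mathcal V$ of $\Omega:=\mathbb R^3\setminus F$ such that $\nabla f=0$ on $F\cup\mathcal V$, while $f$ is smooth with $|\nabla f|\ge1$ elsewhere.*

*Proof* *Step 1: a triangulation.* Let $\eta\le\operatorname{dist}(\cdot,F)/100$ be a positive $\frac1{100}$-Lipschitz function on $\Omega$; it can be taken below any prescribed positive continuous function. The maximal dyadic cubes $Q\subseteq\Omega$ with $\operatorname{diam}Q\le\min_Q\eta$ form a Whitney decomposition, in which touching cubes have side ratio at most $2$. Coning off its cells from their centres gives a triangulation $\mathcal T_0$ with finitely many possible shapes, independent of $\eta$.

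Let $\mathcal T$ be the barycentric subdivision of $\mathcal T_0$, and $\mathcal V$ its vertex set. Split $\mathcal V$ into two classes: $\mathcal V_+$ consists of the barycentres of vertices and edges of $\mathcal T_0$, and $\mathcal V_-$ of those of triangles and tetrahedra. Each tetrahedron of $\mathcal T$ has vertices in both classes.

Let $d_p\le\eta(p)$ be the length of the longest edge of $\mathcal T$ at $p$. There is an absolute integer $K$ such that:

(a) each vertex $p$ has at most $K$ neighbours, and each neighbour $q$ satisfies $d_q\le Kd_p$;

(b) each point of $B(p;2d_p)$ lies in some $B(q;d_q)$, where $q$ is joined to $p$ by a path of at most $K$ edges within the class of $p$.

For (b), note that $B(p;2d_p)$ meets boundedly many tetrahedra of $\mathcal T_0$, and that both their 1-skeleton and their dual graph are connected.

*Step 2: a piecewise affine function.* Put $\lambda:=4K^{K+1}$ and $\Lambda:=5K^{2K+2}$. Multiplying $h$ by a constant, assume that the upper limit in (7) exceeds $\Lambda$. Then $h-\Lambda|\cdot-x|$ has no local maximum in $\Omega$. Consequently, on each ball $B(x;t)\subseteq\Omega$ the function $h$ reaches at least the value $h(x)+\Lambda t$.

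Let $H(p):=\max_{B(p;d_p)}h$. By (b), some $q$ within $K$ edges of $p$, in its class, satisfies $H(q)\ge H(p)+\Lambda d_p$. Define
$$m(p):=\max\{H(q)-\lambda jd_q\},$$
the maximum being over all paths $p=p_0,\dots,p_j=q$ in the class of $p$, with $0\le j\le K$. By (a) and the choice of $\Lambda$, one has $m(p)>H(p)>0$. Thus a maximizing path has $j\ge1$, and its vertex $p_1$ satisfies
$$m(p_1)\ge m(p)+\lambda d_q\ge m(p)+4Kd_p. \tag{8}$$

Enumerate $\mathcal V$. For $p\in\mathcal V_\pm$, successively choose $w(p)$ with $\pm w(p)\in[m(p),m(p)+3Kd_p]$, at distance at least $d_p$ from the values already assigned to neighbours of $p$. This is possible by (a). Extend $w$ affinely to the simplices.

Along every edge, the slope of $w$ has absolute value at least $1$. Every vertex has both a higher and a lower neighbour: one is supplied by (8), and the other lies in the opposite class. Finally, $|w|\le2h$ if $\eta$ is small enough.

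*Step 3: smoothing.* The open stars of the edges cover $\Omega\setminus\mathcal V$. On each of them, $w$ has derivative at least $1$ in a fixed unit direction. Near a vertex $p$, these stars are cones and $w-w(p)$ is positively homogeneous about $p$.

A partition of unity therefore gives a positive smooth function $\rho$ on $\Omega\setminus\mathcal V$, equal to $c_p|x-p|$ near each $p\in\mathcal V$, so small that $B(x;\rho(x))$ lies in one such star and
$$|\nabla\rho(x)|\operatorname{Lip}\big(w|_{B(x;\rho(x))}\big)\le1/2.$$
With a standard mollifier $\phi$ supported in $B(0;1)$, put
$$\widetilde w(x):=\int w(x+\rho(x)y)\,\phi(y)\,dy.$$
This function is smooth on $\Omega\setminus\mathcal V$. Differentiating in the direction attached to the star gives $|\nabla\widetilde w|\ge1/2$. For small $\rho$, also $|\widetilde w|\le3h$.

Near $p\in\mathcal V$ one has $\widetilde w(p+r\omega)=w(p)+rg_p(\omega)$, where $|g_p|+|\nabla g_p|\ge1/2$. If $c_p$ is small, $g_p$ takes both signs, because $p$ has a higher and a lower neighbour. In small disjoint balls $B(p;\delta_p)$, replace $\widetilde w$ with
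$$w(p)+\delta_pf_0\big((x-p)/\delta_p\big),$$
where $f_0$ is given by Lemma 9 for $g_p$. For small $\delta_p$, the resulting function is bounded in absolute value by $4h$. Extended by $0$, it is thus continuous and has zero Gâteaux derivative on $F$. Dividing by $\min\{c,1/2\}$ gives $f$. □

It remains to find $F$ and $h$. The function $h$ will be built on thin tubes around lattice segments, and $F$ will be chosen so that no ray from $F$ meets too many of them.

Fix a large integer $b$, and put $r_k:=b^{-k}$ and $\mathcal E:=\{0,\dots,b-1\}^3\setminus\{0\}$. Let $\mathcal L_k$ be the family of lines through points of $r_k\mathbb Z^3$ with direction in $\mathcal E$. Note that $\mathcal L_k\subseteq\mathcal L_{k+1}$.

**Lemma 11** *There are numbers $\alpha_j\in(0,1)$ and a compact set $F\subseteq(1/4,3/4)^3$ of Hausdorff dimension $3$ such that each $x\in F$ has the following property for all sufficiently large $j$.*

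$(P_j)$ *If $k\ge j$, and $\ell\in\mathcal L_j$, $\ell'\in\mathcal L_k$ are parallel or equal, with $\operatorname{dist}(x,\ell)\le jr_j$ and $\operatorname{dist}(x,\ell')\le jr_k$, then some plane containing $\ell\cup\ell'$ is at distance at least $\alpha_jr_k$ from $x$.*

*Proof* Take $b$ so large that the $r_{l+1}$-neighbourhood of any plane meets at most half of the $b^3$ children of a $b$-adic cube of generation $l$. By averaging, given a finite list of planes, some child is at distance at least $r_{l+1}$ from at least half of them.

Fix a plane through each pair $(\ell,\ell')$. There is a number $N_j$, independent of $k\geq j$, that bounds the number of pairs occurring in $(P_j)$ at level $k$ for points of any one cube of generation at least $k$. Choose $n_j$ with $2^{n_j}>N_jW_j$, where $W_j:=2^{j+1}n_j$, and set $\alpha_j:=b^{-2W_j}$.

Say that the choice of a cube of generation $l$ is a step of *type* $j$ if $l\equiv2^j\pmod{2^{j+1}}$. On reaching generation $iW_j$, with $i\ge1$, list the planes that occur in $(P_j)$ for points of the current cube and levels $k\in((i-1)W_j,iW_j]$. There are at most $N_jW_j$ of them. Use each of the $n_j$ steps of type $j$ in $(iW_j,(i+1)W_j]$ to move away from at least half of the remaining planes. The list is then exhausted, and the cube reached is at distance at least $r_{(i+1)W_j}\ge\alpha_jr_k$ from each listed plane.

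Start from any cube of generation less than $2^m$. Follow this rule for all types $j\ge m$, and keep all children at the other steps. The limit set is compact, and its points satisfy $(P_j)$ for $j\ge m$. Only steps divisible by $2^m$ are prescribed. Hence, by the mass distribution principle, its dimension is at least $3(1-2^{-m})$.

Let $x_0\in(1/4,3/4)^3$ be a point of one such set. The union of $\{x_0\}$ and a sequence of such sets, contained in $(1/4,3/4)^3$ and shrinking to $x_0$ with $m\to\infty$, is the required $F$. □

**Theorem 12** *For every $n\ge3$ there is a continuous Gâteaux differentiable function $f:\mathbb R^n\to\mathbb R$ such that:*

(i) *at every point, either $\nabla f=0$ or $|\nabla f|\ge1$;*

(ii) *the set $\{\nabla f=0\}$ has Hausdorff dimension $n$ and is a union of affine subspaces of dimension $n-3$;*

(iii) *this set is contained in $E(f)$, and the fibres over it lie outside the main component.*

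*Proof* Let first $n=3$, and take $F$ from Lemma 11. By $(P_j)$ with $k=j$ and $\ell'=\ell$, the set $F$ misses all lines in $\bigcup_k\mathcal L_k$. Put $\rho_k:=\alpha_k^2r_k/(8k)$.

A *segment of level* $k\ge1$ is a segment $S=[p_S,p_S+r_ke]$ with $p_S\in r_{k-1}\mathbb Z^3$ and $e\in\mathcal E$. These segments cover $r_k\mathbb Z^3$ and have length less than $2r_{k-1}$. With $\rho_S:=\min\{\rho_k,\frac12\operatorname{dist}(S,F)\}$, define
$$h_k(y):=\max_{S\text{ of level }k}\ \max_{q\in S}\ \big(4r_{k-1}-|q-p_S|\big)\Big(1-\frac{|y-q|}{\rho_S}\Big)_+ .$$
Let $h_0:=20\operatorname{dist}(\cdot,[1/4,3/4]^3)$. Each $h_k$ is continuous and vanishes near $F$. For $k\ge1$, one has $h_k\le4r_{k-1}$ everywhere and $h_k>2r_{k-1}$ on $r_k\mathbb Z^3$. Hence $h_*:=\sup_{k\ge0}h_k$ is continuous and vanishes on $F$.

*The upper slope of $h_*$, in the sense of (7), is at least $1$ at every point $y$.* If $h_*(y)=0$, use the points of $r_k\mathbb Z^3$ nearest to $y$. If $h_*(y)=h_0(y)>0$, move away from the cube. Otherwise $h_*(y)$ is attained by some $k\geq1$, $S$ and $q$. If $y\ne q$, move towards $q$. If $y=q\ne p_S$, move along $S$ towards $p_S$. The case $y=q=p_S$ cannot occur, because $h_{k-1}(p_S)>4r_{k-1}$.

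*One has $h_*'(x,\cdot)=0$ for $x\in F$.* Fix a unit vector $v$ and $L>0$. Say that level $k\geq1$ is *hit* if $h_k(x+tv)>0$ for some $0<t\le Lr_k$. We claim that only finitely many levels are hit.

Otherwise, infinitely many are hit through segments with one direction $e$. Fix such a level $j\ge L+1$ for which $(P_j)$ holds, and let $k>j$ be another one. There are parallel lines $\ell\in\mathcal L_j$, $\ell'\in\mathcal L_k$ and positive times $t\le Lr_j$, $t'\le Lr_k$ with
$$\operatorname{dist}(x+tv,\ell)\le\rho_j,\qquad\operatorname{dist}(x+t'v,\ell')\le\rho_k.$$
By $(P_j)$ with equal lines, $\operatorname{dist}(x,\ell)\ge\alpha_jr_j$, so $t\ge\alpha_jr_j/2$.

Let $a+\gamma\tau$ be the signed distance from $x+\tau v$ to the plane given by $(P_j)$ for $\ell,\ell'$. Then
$$\alpha_jr_k\le|a|\le jr_k,\qquad|a+\gamma t'|\le\rho_k,\qquad|a+\gamma t|\le\rho_j.$$
Therefore
$$\frac{\alpha_jr_k-\rho_k}{jr_k}\le|\gamma|\le\frac{2(\rho_j+jr_k)}{\alpha_jr_j}.$$
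As $k\to\infty$, the left side tends to $\alpha_j/j$ and the right side to $\alpha_j/(4j)$. This contradiction proves the claim.

For small $t$, level $0$ and the levels that are hit contribute nothing at $x+tv$. Any other level contributes only if $t>Lr_k$, and then at most $4br_k<4bt/L$. Since $L$ is arbitrary, $h_*(x+tv)=o(t)$.

Thus
$$h:=h_*+\tfrac14\min\{1,\operatorname{dist}(\cdot,F)^2\}$$
satisfies the hypotheses of Proposition 10, the second term being $\frac12$-Lipschitz. That proposition gives (i) and (ii) for $n=3$. For $n>3$, let $f$ be independent of the remaining variables; then $\{\nabla f=0\}=(F\cup\mathcal V)\times\mathbb R^{n-3}$.

By Theorem 7(iii), the main component contains the fibres over the points near which $f$ is smooth, where $|\nabla f|\ge1$. By (i), it therefore contains no pair $(x,0)$. Now (iii) follows from Theorem 7. □

## 5 Some Applications

This section returns to the Lipschitz criteria in [6, Propositions 9 and 10]. The first of these requires all tangential subgradients to lie in a ball. Theorem 7 allows one to assume only that they avoid its boundary and that one suitably located subgradient lies inside.

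**Proposition 13** *Let $f$ be continuous and tangentially convex on an open convex set $U$, and let $N>0$. Assume that no tangential subgradient of $f$ has norm $N$, and that $\partial_Tf(x)$ meets $B(0;N)$ for some $x\notin E(f)$. Then $f$ is $N$-Lipschitz.*

*Proof* By Proposition 5, the set $\partial_Tf(U\setminus E(f))$ is connected, so it lies in $B(0;N)$. It contains all Fréchet subgradients of $f$. Apply (F2). □

By Theorem 7, the condition $x\notin E(f)$ is automatic if $n\le2$. For $n\geq3$, it is enough to have small subgradients on a set of positive measure in a $C^1$ submanifold of codimension two. By Theorem 12, with $N=1/2$, having them on a set of Hausdorff dimension $n$ is not enough.

The second criterion in [6] assumes that $\partial_Tf$ is upper semicontinuous. Closedness of the graph suffices, even at a single point.

**Proposition 14** *Let $f$ be continuous and tangentially convex on $U$, and let $z\in U$. Assume that $x_k\to z$, $x_k^*\in\partial_Tf(x_k)$ and $x_k^*\to z^*$ imply $z^*\in\partial_Tf(z)$. Then $f$ is Lipschitz near $z$.*

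*Proof* By Lemma 3, the functions $q_t(z,\cdot)$, for small $t$, are uniformly bounded on some ball $B(v;\delta)$. For a large fixed $M$, each function $q_t(z,\cdot)+M|\cdot-v|^2$ has an interior minimizer in this ball. This gives Fréchet subgradients of norm at most $2M\delta$ at points tending to $z$. Hence $\partial_Lf(z)\ne\emptyset$. By hypothesis, $\partial_Lf(z)\subseteq\partial_Tf(z)$, so $z\notin E(f)$.

Take $N$ larger than the norms of all elements of $\partial_Tf(z)$. By the hypothesis and the compactness of spheres, on some open ball around $z$ no tangential subgradient has norm $N$. Apply Proposition 13 on that ball. □

**Corollary 15** *A continuous Gâteaux differentiable function on an open subset of $\mathbb R^n$ whose gradient has relatively closed graph is of class $C^1$.*

*Proof* By Proposition 14 the gradient is locally bounded, and a locally bounded map with closed graph is continuous. □
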